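\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathpazo}
\usepackage{enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\rm(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\BB}{\mathbf{B}_{\mathcal{H}}}
\newcommand{\Sph}{\mathbf{S}_{\mathcal{H}}}
\newcommand{\Id}{\operatorname{Id}}
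\newcommand{\Pro}{\operatorname{P}}
\newcommand{\be}{\beta_{\mathrm e}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{\sffamily On essential angles and the separation of convex cones\\ in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bauschke, Ouyang and Wang proved that two closed convex cones with a positive minimal angle have a closed difference. They also proved that a nonlinear cone can be separated from a cone meeting it only at the origin if, for instance, one of the two is finite-dimensional or a hyperplane.

We replace the latter assumptions by a necessary and sufficient one. In an arbitrary Hilbert space, we determine all pairs of cones for which the separation theorem holds in every relative position. In a separable space, the condition is that one of the two cones or one of their polars be weakly locally compact. For all other pairs in a separable space, we compute the exact distance to a counterexample in terms of two essential angles. The same angles decide whether the difference of the cones is closed for a generic trace-class rotation. As an application, we characterize the cones that satisfy Gordan's theorem of the alternative.
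\end{abstract}

\section{Introduction}

In all that follows,
\[
\boxed{\ \text{$\HH$ denotes a nonzero real Hilbert space,}\ }
\]
not necessarily separable, whose inner product and norm are written $\innp{\cdot,\cdot}$ and $\norm{\cdot}$. By a \emph{cone} we always mean a nonempty closed convex cone. The polar of a set $K$ is $K^\ominus:=\{u : \sup\innp{K,u}\le0\}$, and $K^\oplus:=-K^\ominus$.

Deutsch and Hundal \cite{DH} carried Dixmier's minimal angle over from subspaces to convex sets. Bauschke, Ouyang and Wang showed that $K_1-K_2$ is closed when the minimal angle between the cones $K_1$ and $K_2$ is positive \cite[Theorem~4.7]{BOW}. For a cone $K_1$ that is not a linear subspace, they then obtained the separation theorem
\begin{equation}\label{eq:S}
K_1\cap K_2=\{0\}\quad\Longrightarrow\quad K_1^\ominus\cap K_2^\oplus\neq\{0\},
\end{equation}
provided that one of the cones is finite-dimensional, or that $K_2$ is a hyperplane, or that $K_2$ can be enlarged to a hyperplane meeting $K_1$ only at $0$ \cite[Theorem~4.11]{BOW}. They continued this study in \cite{BOW2}.

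Other sufficient conditions are known. Local compactness of one of the sets goes back to Klee \cite{Klee} and Dieudonn\'e \cite{Dieu}. The convex extremal principle of Mordukhovich and Nam \cite[Theorem~2.5]{MN} assumes that one of the sets is sequentially normally compact, which for a cone in $\HH$ means that its polar is weakly locally compact. Compactness conditions imposed jointly on the normals to two sets can be found in \cite{Penot}. In the converse direction, Ernst and Th\'era \cite{ET} described the unbounded closed convex sets that can be separated from every disjoint closed convex set, and Adly, Ernst and Th\'era \cite{AET} obtained converses to Dieudonn\'e's closedness theorem. The counterexamples in these two papers are general convex sets, so they do not decide \eqref{eq:S} for two cones of prescribed shapes. Finally, Borwein and Moors \cite{BM} showed that, in finite dimensions, a generic linear image of a cone is closed; see also \cite{DP}.

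Our aim is to find the exact range of validity of \eqref{eq:S}. Assumptions such as ``$K_1$ is finite-dimensional'' or ``$K_2$ is a hyperplane'' persist when $K_2$ is replaced by $UK_2$, where $U$ belongs to the group $\OO$ of surjective linear isometries of $\HH$. We call such operators \emph{rotations}. To treat a given relative position, we introduce a number $\rho(K_1,K_2)\in[0,2]\cup\{+\infty\}$, which measures the minimal angles of $(K_1,K_2)$ and $(K_1^\ominus,K_2^\oplus)$ along weakly null sequences. The main results are the following; in R1 and R2, the cones are not both linear.

\begin{enumerate}
\item[\textbf{R1:}] Theorem~\ref{t:class} and Corollary~\ref{c:main} give a necessary and sufficient condition for \eqref{eq:S} to hold for $(K_1,UK_2)$ for every $U\in\OO$. If $\HH$ is separable, the condition is that one of $K_1$, $K_2$, $K_1^\ominus$, $K_2^\ominus$ be weakly locally compact. In nonseparable spaces, the only further possibility is one of four inequalities between cardinals.

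\item[\textbf{R2:}] If $\rho(K_1,K_2)>0$, then \eqref{eq:S} holds in a stronger form (Theorem~\ref{t:sep}). If $\HH$ is separable, then
\[
\inf\big\{\norm{U-\Id} : U\in\OO \text{ and \eqref{eq:S} fails for }(K_1,UK_2)\big\}=\rho(K_1,K_2)
\]
(Theorem~\ref{t:radius}). In particular, \eqref{eq:S} then holds for all small rotations if and only if $\rho(K_1,K_2)>0$.

\item[\textbf{R3:}] Among the rotations $U$ with $U-\Id$ of trace class, those for which $K_1-UK_2$ is closed contain a dense open set if and only if $\rho(K_1,K_2)>0$ (Theorem~\ref{t:generic}).
\end{enumerate}

The sufficient conditions in Section~\ref{s:ess} rest on compactness arguments of the classical kind recalled above. The principal contributions are the converses, the distance formula and the generic dichotomy, all of which are in Section~\ref{s:rot}. Section~\ref{s:prelim} contains auxiliary material, and Section~\ref{s:app} contains two applications.

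Our notation mostly follows \cite{BC}. The closed unit ball and the unit sphere are $\BB$ and $\Sph$, the projector onto a closed convex set $C$ is $\Pro_C$, and $\dim$ is the Hilbert dimension. For an operator $T$, the trace norm is $\norm{T}_1$, and $\norm{T}_{\mathrm e}$ is the distance from $T$ to the compact operators. The group
\[
\GG:=\{U\in\OO : U-\Id\text{ is of trace class}\}
\]
carries the metric $\norm{U-V}_1$. It is complete, because the trace class is a Banach space whose norm dominates the operator norm. We agree that $\inf\varnothing=+\infty$. From now on, $K_1$ and $K_2$ are cones in $\HH$.

\section{Preliminaries}\label{s:prelim}

\subsection*{Cones and their polars}

\begin{fact}{\rm\cite[Chapter~6]{BC}}\label{f:polar}
Let $K$ be a cone. Then $K^{\ominus\ominus}=K$, and every $x\in\HH$ is the sum of the orthogonal vectors $\Pro_Kx$ and $\Pro_{K^\ominus}x$. Moreover, $(K_1-K_2)^\ominus=K_1^\ominus\cap K_2^\oplus$ and $\overline{K_1-K_2}=(K_1^\ominus\cap K_2^\oplus)^\ominus$.
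\end{fact}

We call $(K_1^\ominus,K_2^\oplus)$ the \emph{dual pair} of $(K_1,K_2)$. Its own dual pair is $(K_1,K_2)$. For $U\in\OO$, the dual pair of $(K_1,UK_2)$ is $(K_1^\ominus,UK_2^\oplus)$.

The next lemma is a slight variant of \cite[Lemma~4.1]{BOW2}.

\begin{lemma}\label{l:linear}
If $K_1\cap K_2$ and $K_1-K_2$ are linear subspaces, then so are $K_1$ and $K_2$.
\end{lemma}

\begin{proof}
Let $x\in K_1$. Then $-x=y_1-y_2$ with $y_i\in K_i$, and $y_2=x+y_1\in K_1\cap K_2$. Hence $-y_2\in K_1$, and so $-x\in K_1$. The assumptions are symmetric in the two cones, so $K_2$ is linear as well.
\end{proof}

\begin{lemma}\label{l:reduce}
Every countable set $A\subseteq\HH$ lies in a separable closed subspace $E$ such that $\Pro_EK_i=K_i\cap E$ for $i=1,2$.
\end{lemma}

\begin{proof}
The smallest set that contains $A\cup\{0\}$ and is stable under rational linear combinations, $\Pro_{K_1}$ and $\Pro_{K_2}$ is countable. Its closure $E$ is a separable subspace, invariant under both projectors by continuity. Let $x\in K_i$ and $w:=\Pro_Ex$. Then $q:=w-\Pro_{K_i}w$ lies in $K_i^\ominus\cap E$, so $\norm{q}^2=\innp{w,q}=\innp{x,q}\le0$. Thus $w\in K_i$.
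\end{proof}

A \emph{singular sequence} is a sequence of unit vectors that converges weakly to $0$. Unit vectors $x_n$ form a singular sequence as soon as $\lim_n\innp{x_n,x_k}=0$ for every $k$, since they are bounded and lie in the closed span of the $x_k$. The following lemma is standard.

\begin{lemma}\label{l:wlc}
For a cone $K$, the following are equivalent:
\begin{enumerate}
\item $K$ contains no singular sequence.
\item There are a finite-dimensional subspace $F$ and $\gamma>0$ with $\norm{\Pro_Fx}\ge\gamma\norm{x}$ for all $x\in K$.
\item $K$ is weakly locally compact.
\end{enumerate}
\end{lemma}

\begin{proof}
(i)$\Rightarrow$(ii): If (ii) fails, choose recursively $x_n\in K\cap\Sph$ whose projection onto the span of $x_1,\dots,x_{n-1}$ has norm less than $1/n$. This sequence is singular.

(ii)$\Rightarrow$(iii): The sets $\{x\in K:\norm{\Pro_Fx}\le r\}$ are bounded, closed and convex. Every point of $K$ has one of them as a relative weak neighborhood.

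(iii)$\Rightarrow$(i): If $(x_n)$ is singular in $K$, then $rx_n\weakly0$ for every $r>0$. Hence no relative weak neighborhood of $0$ in $K$ is bounded.
\end{proof}

Finite-dimensional cones are weakly locally compact. So is the polar of a cone $K$ containing a ball $z+r\BB$ with $r>0$, because $r\norm{u}\le-\innp{z,u}$ for $u\in K^\ominus$.

\subsection*{Minimal angles and plane rotations}

The cosine of the minimal angle is $c_0(K_1,K_2):=\sup\{\innp{x,y}:x\in K_1\cap\BB,\ y\in K_2\cap\BB\}$. It will be more convenient to work with
\[
\beta(K_1,K_2):=\inf\{\norm{x-y}:x\in K_1\cap\Sph,\ y\in K_2\cap\Sph\}.
\]

\begin{fact}{\rm\cite{BOW}}\label{f:BOW}
We have $c_0(K_1,K_2)<1$ if and only if $\beta(K_1,K_2)>0$. Moreover:
\begin{enumerate}
\item If $\beta(K_1,K_2)>0$, then $K_1-K_2$ is closed.
\item If $\beta(K_1^\ominus,K_2^\oplus)>0$, then $K_1-K_2=\HH$.
\end{enumerate}
\end{fact}

The equivalence is \cite[Theorem~4.6]{BOW}, and it is trivial when one cone is $\{0\}$. Item (i) is \cite[Theorem~4.7]{BOW}. Item (ii) is \cite[Lemma~4.1 and Corollary~4.2(ii)]{BOW} applied to the dual pair.

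\begin{lemma}\label{l:plane}
Let $a,b\in\Sph$. There is $R\in\GG$ with $Rb=a$, $\norm{R-\Id}=\norm{a-b}$ and $\norm{R-\Id}_1\le2\norm{a-b}$.
\end{lemma}

\begin{proof}
If $\dim\HH=1$, take $R=\pm\Id$. Otherwise turn a plane containing $a$ and $b$ through the angle from $b$ to $a$, and fix its orthogonal complement. On that plane, $R-\Id$ is $\norm{a-b}$ times an isometry.
\end{proof}

\section{Essential angles between closed convex cones}\label{s:ess}

In this section, we define $\rho$ and draw the consequences of its positivity.

\begin{definition}
Set
\[
\be(K_1,K_2):=\inf\Big\{\liminf_{n\to\infty}\norm{x_n-y_n} : (x_n)\text{ is singular in }K_1,\ (y_n)\text{ is singular in }K_2\Big\}.
\]
When this number is finite, the angle $\theta\in[0,\pi]$ with $2\sin(\theta/2)=\be(K_1,K_2)$ is the \emph{essential angle} between $K_1$ and $K_2$. We also set
\[
\rho(K_1,K_2):=\max\big\{\be(K_1,K_2),\ \be(K_1^\ominus,K_2^\oplus)\big\}.
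\]
\end{definition}

The condition $\rho>0$ is modeled on Kato's semi-Fredholm pairs of subspaces \cite[Chapter~IV, \S4]{Kato}. A pair and its dual pair have the same value of $\rho$.

\begin{lemma}\label{l:basic}
Let $U,V\in\OO$. Then the following hold:
\begin{enumerate}
\item $\beta(K_1,K_2)>0$ if and only if $K_1\cap K_2=\{0\}$ and $\be(K_1,K_2)>0$.
\item $\rho(K_1,UK_2)=+\infty$ if and only if one of $K_1,K_2,K_1^\ominus,K_2^\ominus$ is weakly locally compact.
\item $\beta(K_1,UK_2)\le\beta(K_1,VK_2)+\norm{U-V}$.
\item $\be(K_1,UK_2)\le\be(K_1,VK_2)+\norm{U-V}_{\mathrm e}$, and the same inequality holds for $\rho$. In particular, $\be(K_1,UK_2)$ and $\rho(K_1,UK_2)$ do not depend on $U\in\GG$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Necessity is clear, as $\be\ge\beta$. Suppose that $K_1\cap K_2=\{0\}$ and that there are unit vectors $x_n\in K_1$ and $y_n\in K_2$ with $x_n-y_n\to0$. Along a subsequence, both sequences converge weakly to one point of $K_1\cap K_2$, that is, to $0$. Hence $\be(K_1,K_2)=0$.

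(ii): This follows from Lemma~\ref{l:wlc}, because rotations preserve singular sequences.

(iii) and (iv): Use $\norm{x-Uy}\le\norm{x-Vy}+\norm{(U-V)y}$. Compact operators map a singular sequence $(y_n)$ to a null sequence, so $\limsup_n\norm{(U-V)y_n}\le\norm{U-V}_{\mathrm e}$. For $\rho$, apply this to the dual pair as well.
\end{proof}

\begin{proposition}\label{p:closed}
The set $K_1-K_2$ is closed in each of the following cases:
\begin{enumerate}
\item $\be(K_1,K_2)>0$ and $L:=K_1\cap K_2$ is a linear subspace.
\item $\be(K_1^\ominus,K_2^\oplus)>0$ and $N:=K_1^\ominus\cap K_2^\oplus$ is a linear subspace.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): Set $C_i:=K_i\cap L^\perp$. Then $K_i=L+C_i$, so
\begin{equation}\label{eq:split}
K_1-K_2=L+(C_1-C_2),\qquad C_1-C_2\subseteq L^\perp .
\end{equation}
We have $C_1\cap C_2=\{0\}$ and $\be(C_1,C_2)\ge\be(K_1,K_2)>0$. By Lemma~\ref{l:basic}(i) and Fact~\ref{f:BOW}(i), $C_1-C_2$ is closed. Hence so is $K_1-K_2$.

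(ii): Both cones lie in $N^\perp$, which we may assume to be nonzero. Their dual pair in that space is $(K_1^\ominus\cap N^\perp,K_2^\oplus\cap N^\perp)$. It has trivial intersection and positive $\be$. Lemma~\ref{l:basic}(i) and Fact~\ref{f:BOW}(ii) give $K_1-K_2=N^\perp$.
\end{proof}

\begin{theorem}\label{t:sep}
Suppose that $\rho(K_1,K_2)>0$, that $K_1$ and $K_2$ are not both linear, and that $K_1\cap K_2$ is a linear subspace. Then $K_1^\ominus\cap K_2^\oplus$ is not a linear subspace. In particular, it is not $\{0\}$.
\end{theorem}

\begin{proof}
Suppose that it is linear. Then $K_1-K_2$ is closed by Proposition~\ref{p:closed}, and hence linear by Fact~\ref{f:polar}. This contradicts Lemma~\ref{l:linear}.
\end{proof}

\begin{remark}
If one cone is finite-dimensional or a hyperplane, then $\rho=+\infty$ by Lemma~\ref{l:basic}(ii). Thus Theorem~\ref{t:sep} contains cases (i) and (iii) of \cite[Theorem~4.11]{BOW}. Case (ii) follows by enlarging $K_2$ to the hyperplane given there.
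\end{remark}

\begin{definition}
The pair $(K_1,K_2)$ is \emph{quasi-complementary} if $K_1\cap K_2=\{0\}=K_1^\ominus\cap K_2^\oplus$; equivalently, if $K_1\cap K_2=\{0\}$ and $K_1-K_2$ is dense. It is \emph{exceptional} if, in addition, $K_1-K_2\ne\HH$.
\end{definition}

\begin{corollary}\label{c:exc}
The following hold:
\begin{enumerate}
\item If $K_1$ and $K_2$ are not both linear, then \eqref{eq:S} fails if and only if $(K_1,K_2)$ is exceptional.
\item A quasi-complementary pair is exceptional if and only if $\rho=0$. Consequently, a pair is exceptional if and only if its dual pair is.
\end{enumerate}
\end{corollary}

\begin{proof}
The failure of \eqref{eq:S} means that the pair is quasi-complementary, so (i) follows from Lemma~\ref{l:linear}.

For (ii), let the pair be quasi-complementary. If $\rho>0$, then $K_1-K_2$ is closed by Proposition~\ref{p:closed}, so it equals $\HH$. Conversely, suppose that $K_1-K_2=\HH$. By Lemma~\ref{l:linear}, the cones are complementary closed subspaces. The projection $Q$ onto $K_1$ along $K_2$ is therefore bounded, and $1=\norm{Q(x-y)}\le\norm{Q}\norm{x-y}$ for unit vectors $x\in K_1$ and $y\in K_2$. Hence $\rho\ge\beta(K_1,K_2)>0$.
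\end{proof}

\section{Rotations of closed convex cones}\label{s:rot}

We now turn to the converses. We begin with trace-class perturbations of the identity, and then pass to arbitrary rotations.

\subsection*{Generic closedness of differences}

The basic observation is that two nearly equal normal vectors allow us, by a small rotation, to push the whole intersection of the cones into any prescribed half-space.

\begin{lemma}\label{l:push}
Let $\VV\subseteq\GG$ be open, and suppose that $\beta(K_1^\ominus,UK_2^\oplus)=0$ for every $U\in\VV$. Then, for each $z\in\HH$, the set
\[
\VV_z:=\{U\in\VV : \innp{x,z}<1\text{ for all }x\in K_1\cap UK_2\cap\BB\}
\]
is open and dense in $\VV$.
\end{lemma}

\begin{proof}
Let $U_n\in\VV\smallsetminus\VV_z$ converge to $U\in\VV$. Choose $x_n\in K_1\cap U_nK_2\cap\BB$ with $\innp{x_n,z}\ge1$. Along a subsequence, $x_n\weakly x$, and then $U_n^*x_n\weakly U^*x$ because $\norm{U_n^*-U^*}\to0$. Closed convex sets are weakly closed, so $x\in K_1\cap UK_2\cap\BB$ and $\innp{x,z}\ge1$. Thus $U\notin\VV_z$, and $\VV_z$ is open.

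For density, let $U\in\VV$. Choose unit vectors $u_n\in K_1^\ominus$ and $v_n\in UK_2^\oplus$ with $u_n-v_n\to0$. For $n>\norm{z}$, set
\[
w_n:=\frac{u_n-z/n}{\norm{u_n-z/n}} .
\]
Then $w_n-v_n\to0$. Lemma~\ref{l:plane} gives $R_n\in\GG$ with $R_nv_n=w_n$ and $R_nU\to U$ in $\GG$. Note that $w_n\in(R_nUK_2)^\oplus$. Hence every $x\in K_1\cap R_nUK_2$ satisfies
\[
0\le\innp{x,u_n-z/n}\le-\innp{x,z}/n .
\]
So $\innp{x,z}\le0$, and $R_nU\in\VV_z$ for all large $n$.
\end{proof}

Item (i) below is an infinite-dimensional counterpart, for rotations, of the theorem of Borwein and Moors \cite{BM}. Item (ii) shows that its assumption is necessary.

\begin{theorem}\label{t:generic}
The following hold:
\begin{enumerate}
\item Suppose that $\rho(K_1,K_2)>0$. Then
\[
\mathcal W:=\{U\in\GG : c_0(K_1,UK_2)<1\ \text{ or }\ c_0(K_1^\ominus,UK_2^\oplus)<1\}
\]
is open and dense in $\GG$, and $K_1-UK_2$ is closed for every $U\in\mathcal W$.
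\item Suppose that $\rho(K_1,K_2)=0$. Then the set of $U\in\GG$ for which $K_1-UK_2$ is not closed is dense in $\GG$. If $\HH$ is separable, then the set of $U\in\GG$ for which $(K_1,UK_2)$ is exceptional is a dense $G_\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): By Fact~\ref{f:BOW} and Lemma~\ref{l:basic}(iii), only density needs proof. The set $\mathcal W$ is the same for the dual pair, so we may assume that $\be(K_1,K_2)>0$. Suppose that a nonempty open set $\VV\subseteq\GG$ misses $\mathcal W$, and fix $U_0\in\VV$.

We claim that there are $r>0$ and a finite set $Z\subseteq\HH$ such that, for $U\in\GG$,
\begin{equation}\label{eq:finite}
\norm{U-U_0}_1<r\ \text{ and }\ x\in K_1\cap UK_2\cap\Sph\quad\Longrightarrow\quad(\exists z\in Z)\ \innp{x,z}\ge1 .
\end{equation}
Suppose not. Taking $r=1/n$ and $Z=\{0,\pm nx_1,\dots,\pm nx_{n-1}\}$, we find recursively $U_n\in\GG$ and $x_n\in K_1\cap U_nK_2\cap\Sph$ with $\norm{U_n-U_0}_1<1/n$ and $|\innp{x_n,x_k}|<1/n$ for $k<n$. Then $(x_n)$ is singular. The unit vectors $y_n:=U_0U_n^*x_n\in U_0K_2$ satisfy $x_n-y_n\to0$. Hence $\be(K_1,U_0K_2)=0$, contrary to Lemma~\ref{l:basic}(iv). This proves the claim.

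Because $\VV$ misses $\mathcal W$, Lemma~\ref{l:push} applies to $\VV$. It yields $U\in\VV$ with $\norm{U-U_0}_1<r$ and $U\in\VV_z$ for all $z\in Z$. By \eqref{eq:finite}, $K_1\cap UK_2=\{0\}$. Lemma~\ref{l:basic}(i) and (iv) now give $\beta(K_1,UK_2)>0$. Thus $U\in\mathcal W$, a contradiction.

(ii): \emph{Case 1: $\HH$ is separable.} By Lemma~\ref{l:basic}(iv), $\rho(K_1,UK_2)=0$ for all $U\in\GG$. Since $\beta\le\be$, Lemma~\ref{l:push} applies with $\VV=\GG$, both to the pair and to its dual. Let $D$ be a countable dense subset of $\HH$. For each unit vector $x$ there is $z\in D$ with $\innp{x,z}\ge1$, so
\[
\{U\in\GG:K_1\cap UK_2=\{0\}\}=\bigcap_{z\in D}\GG_z .
\]
By Baire's theorem this is a dense $G_\delta$. So is $\{U\in\GG:K_1^\ominus\cap UK_2^\oplus=\{0\}\}$, and so is the intersection of these two sets. By Corollary~\ref{c:exc}(ii), the intersection consists exactly of those $U\in\GG$ for which $(K_1,UK_2)$ is exceptional. For such $U$, the set $K_1-UK_2$ is dense and proper, hence not closed.

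\emph{Case 2: $\HH$ is not separable.} Right multiplication by $U\in\GG$ is an isometry of $\GG$, and $\rho(K_1,UK_2)=0$. It therefore suffices to approximate $\Id$. The equality $\rho(K_1,K_2)=0$ is witnessed by countably many singular sequences. Choose $E$ as in Lemma~\ref{l:reduce} containing all their terms, and set $C_i:=K_i\cap E$. The polar of $C_i$ in $E$ contains $K_i^\ominus\cap E$, so $\rho(C_1,C_2)=0$ in the space $E$. By Case~1 there is a rotation $V_0$ of $E$, as close to the identity in trace norm as we wish, such that $C_1-V_0C_2$ is not closed. Extend it to $V\in\GG$ by the identity on $E^\perp$. Applying $\Pro_E$ shows that $(K_1-VK_2)\cap E=C_1-V_0C_2$. Hence $K_1-VK_2$ is not closed.
\end{proof}

\subsection*{Distance to an exceptional pair}

\begin{theorem}\label{t:radius}
Suppose that $\HH$ is separable, and set $\mathcal E:=\{U\in\OO:(K_1,UK_2)\text{ is exceptional}\}$. Then
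\[
\inf_{U\in\mathcal E}\norm{U-\Id}=\inf_{U\in\mathcal E}\norm{U-\Id}_{\mathrm e}=\rho(K_1,K_2).
\]
In particular, $\mathcal E\ne\varnothing$ if and only if none of $K_1,K_2,K_1^\ominus,K_2^\ominus$ is weakly locally compact.
\end{theorem}

\begin{proof}
Write $\rho:=\rho(K_1,K_2)$. If $U\in\mathcal E$, then $\rho(K_1,UK_2)=0$ by Corollary~\ref{c:exc}(ii). Lemma~\ref{l:basic}(iv) gives $\rho\le\norm{U-\Id}_{\mathrm e}\le\norm{U-\Id}$.

For the reverse inequality, assume that $\rho<+\infty$, so that $\HH$ is infinite-dimensional. Let $\varepsilon>0$. Choose singular sequences $(x_n)$, $(y_n)$, $(u_n)$, $(v_n)$ in $K_1$, $K_2$, $K_1^\ominus$, $K_2^\oplus$, respectively, with $\norm{x_n-y_n}<\rho+\varepsilon$ and $\norm{u_n-v_n}<\rho+\varepsilon$ for all $n$.

We construct indices $n_1<n_2<\cdots$, mutually orthogonal planes $\Pi_k$, and unit vectors $a_k,b_k\in\Pi_k$ such that
\begin{align*}
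\max\{\norm{a_k-x_{n_k}},\norm{b_k-y_{n_k}}\}&<\varepsilon/k&&\text{for odd }k,\\
\max\{\norm{a_k-u_{n_k}},\norm{b_k-v_{n_k}}\}&<\varepsilon/k&&\text{for even }k.
\end{align*}
At step $k$, the space $F:=\Pi_1+\dots+\Pi_{k-1}$ is finite-dimensional, so $\Pro_F$ maps singular sequences to null sequences. For $n_k$ large enough, we may thus take for $a_k$ and $b_k$ the normalized projections onto $F^\perp$ of the two relevant vectors. For $\Pi_k$ we take any plane in $F^\perp$ containing them.

Let $W\in\OO$ act on each $\Pi_k$ as the rotation from Lemma~\ref{l:plane} with $Wb_k=a_k$, and as the identity on the orthogonal complement of all the planes. Then
\[
\norm{W-\Id}=\sup_k\norm{a_k-b_k}\le\rho+3\varepsilon .
\]
Moreover, $\norm{x_{n_k}-Wy_{n_k}}<2\varepsilon/k$ for odd $k$, and $\norm{u_{n_k}-Wv_{n_k}}<2\varepsilon/k$ for even $k$. Hence $\rho(K_1,WK_2)=0$. By Theorem~\ref{t:generic}(ii), there is $V\in\GG$ with $\norm{V-\Id}_1<\varepsilon$ and $VW\in\mathcal E$. Since $\norm{VW-\Id}\le\rho+4\varepsilon$, the formula follows. The last assertion then follows from Lemma~\ref{l:basic}(ii).
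\end{proof}

\subsection*{Separation in every relative position}

In a nonseparable space, two cones may be too small to have a dense difference, or too large to have trivial intersection. The following cardinals detect this.

\begin{definition}
Let $K$ be a cone. We denote by $d(K)$ the least infinite cardinal $\mu$ such that $K$ lies in the closed span of a set of cardinality at most $\mu$. We denote by $\lambda(K)$ the least infinite cardinal $\mu$ such that $K\cap Z^\perp=\{0\}$ for some set $Z\subseteq\HH$ of cardinality at most $\mu$.
\end{definition}

Clearly $\lambda(K)\le d(K)$. Both cardinals are invariant under rotations, including $-\Id$, and both equal $\aleph_0$ when $\HH$ is separable.

We shall assemble a rotation from separable pieces by transfinite recursion, a standard device in nonseparable spaces. The next lemma supplies the pieces. For $i=1,2$, let $R_i$ be a closed subspace of $\HH$ and let $A_i\subseteq R_i$ be countable. A \emph{block} for these data is a triple $(E_1,E_2,V)$, where $E_i$ is a separable closed subspace with $A_i\subseteq E_i\subseteq R_i$, and $V\colon E_2\to E_1$ is a surjective linear isometry. We consider three properties of a block:
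\begin{gather}
x\in K_1\cap R_1,\quad y\in K_2\cap R_2,\quad \Pro_{E_1}x=V\Pro_{E_2}y\quad\Longrightarrow\quad\Pro_{E_1}x=0;\label{eq:P}\\
x\in K_1^\ominus,\quad y\in K_2^\oplus,\quad \Pro_{E_1}x=V\Pro_{E_2}y\quad\Longrightarrow\quad\Pro_{E_1}x=0;\label{eq:D}\\
\Pro_{E_1}(K_1\cap R_1)-V\Pro_{E_2}(K_2\cap R_2)\ne E_1.\label{eq:N}
\end{gather}

\begin{lemma}\label{l:block}
The following hold:
\begin{enumerate}
\item If each of the four cones $K_i\cap R_i$ and $K_i^\ominus\cap R_i$ contains a singular sequence, then there is a block satisfying \eqref{eq:P}, \eqref{eq:D} and \eqref{eq:N}.
\item If $\Pro_{R_i}(K_i^\ominus)$ spans an infinite-dimensional space for $i=1,2$, then there is a block satisfying \eqref{eq:P}.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Apply Lemma~\ref{l:reduce} in the space $R_i$ to the cone $K_i\cap R_i$. We obtain a separable closed subspace $E_i\subseteq R_i$ that contains $A_i$, a singular sequence of $K_i$ and a singular sequence of $K_i^\ominus$, and such that
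\[
C_i:=K_i\cap E_i=\Pro_{E_i}(K_i\cap R_i).
\]
The polar of $C_i$ in $E_i$ contains $\Pro_{E_i}(K_i^\ominus)$, since $\innp{\Pro_{E_i}u,x}=\innp{u,x}$ for $x\in C_i$. Hence neither $C_i$ nor its polar in $E_i$ is weakly locally compact. The spaces $E_1$ and $E_2$ are separable and infinite-dimensional, so they are isometric. After identifying them, Theorem~\ref{t:radius} gives a surjective linear isometry $V\colon E_2\to E_1$ such that $(C_1,VC_2)$ is exceptional in $E_1$. The three conditions that define an exceptional pair yield \eqref{eq:P}, \eqref{eq:D} and \eqref{eq:N}, respectively.

(ii): Choose linearly independent unit vectors $w_{i,1},w_{i,2},\ldots$ in $\Pro_{R_i}(K_i^\ominus)$, and let $N_i$ be their closed span. Choose summable coefficients $t_{i,n}>0$ such that $w_i:=\sum_nt_{i,n}w_{i,n}$ is a unit vector. (If a first choice gives the sum $0$, increase $t_{i,1}$; then rescale.) Every $x\in K_i\cap R_i$ satisfies $\innp{x,w_{i,n}}\le0$ for all $n$. Therefore
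\begin{equation}\label{eq:face}
(\forall x\in K_i\cap R_i)\qquad\innp{x,w_i}\le0,\ \text{ with equality only if }x\perp N_i .
\end{equation}
Let $E_i$ be the closed span of $N_i\cup A_i$, and set $F:=E_2\cap N_2^\perp$. Define $Vw_2:=-w_1$, and let $V$ map $F$ isometrically onto a subspace of infinite codimension in $N_1\cap\{w_1\}^\perp$. The orthogonal complement of $\mathbb Rw_2+F$ in $E_2$ and that of its image in $E_1$ are both separable and infinite-dimensional. So $V$ extends to a linear isometry of $E_2$ onto $E_1$.

Let $x$ and $y$ be as in \eqref{eq:P}, and set $p:=\Pro_{E_1}x=V\Pro_{E_2}y$. Then
\[
0\ge\innp{x,w_1}=\innp{p,w_1}=-\innp{y,w_2}\ge0 .
\]
By \eqref{eq:face}, $x\perp N_1$ and $y\perp N_2$. The first relation gives $p\perp N_1$, and the second gives $p\in VF\subseteq N_1$. Hence $p=0$.
\end{proof}

\begin{theorem}\label{t:class}
There exists $U\in\OO$ such that $(K_1,UK_2)$ is exceptional if and only if none of $K_1,K_2,K_1^\ominus,K_2^\ominus$ is weakly locally compact and
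\begin{equation}\label{eq:card}
\lambda(K_1)\le d(K_2^\ominus),\qquad\lambda(K_2)\le d(K_1^\ominus),\qquad\lambda(K_1^\ominus)\le d(K_2),\qquad\lambda(K_2^\ominus)\le d(K_1).
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $(K_1,UK_2)$ is exceptional. The stated conditions are invariant under rotations, so we may take $U=\Id$. By Corollary~\ref{c:exc}(ii) and Lemma~\ref{l:basic}(ii), none of the four cones is weakly locally compact. If $K_2^\ominus$ lies in the closed span of $Z$, then $Z^\perp\subseteq K_2^{\ominus\ominus}=K_2$, and so $K_1\cap Z^\perp=\{0\}$. This proves the first inequality in \eqref{eq:card}. The others follow by interchanging the cones and by passing to the dual pair.

Conversely, assume the stated conditions. Then $\HH$ is infinite-dimensional. Set
\[
\kappa:=\min\{\lambda(K_1),\lambda(K_2)\},\qquad\kappa^*:=\min\{\lambda(K_1^\ominus),\lambda(K_2^\ominus)\}.
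\]
The conditions are unchanged on passing to the dual pair. So is the conclusion, by Corollary~\ref{c:exc}(ii). We may therefore assume that $\kappa^*\le\kappa$. The rest of the proof has four steps.

\emph{Step 1: Test vectors.} Choose $Z,Z^*\subseteq\HH$ with $|Z|\le\kappa$ and $|Z^*|\le\kappa^*$ such that
\begin{equation}\label{eq:Z}
K_j\cap Z^\perp=\{0\}\ \text{ for some }j\in\{1,2\},\qquad K_l^\ominus\cap(Z^*)^\perp=\{0\}\ \text{ for some }l\in\{1,2\}.
\end{equation}
If $\kappa=\dim\HH$, we take for $Z$ an orthonormal basis. Let $\sigma:=1$ if $\kappa=\aleph_0$, and let $\sigma$ be the initial ordinal of $\kappa$ otherwise. Define $\tau$ from $\kappa^*$ in the same way, so that $1\le\tau\le\sigma$. Choose countable sets $Z_\alpha$, for $\alpha<\sigma$, with
\[
Z\subseteq\bigcup_{\alpha<\sigma}Z_\alpha\quad\text{and}\quad Z^*\subseteq\bigcup_{\alpha<\tau}Z_\alpha .
\]

\emph{Step 2: The blocks.} For $\alpha<\sigma$, we choose recursively a block $(E_1^\alpha,E_2^\alpha,V^\alpha)$ for the data
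\[
R_i^\alpha:=\Big(\bigcup_{\gamma<\alpha}E_i^\gamma\Big)^\perp,\qquad A_i^\alpha:=\Pro_{R_i^\alpha}(Z_\alpha).
\]
Every block is to satisfy \eqref{eq:P}, and those with $\alpha<\tau$ are also to satisfy \eqref{eq:D} and \eqref{eq:N}. Note that $R_i^\alpha$ is the orthogonal complement of a set of cardinality at most $\mu_\alpha:=\max\{|\alpha|,\aleph_0\}$.

If $\alpha=0$, then $R_i^0=\HH$, and Lemma~\ref{l:block}(i) applies by Lemma~\ref{l:wlc}.

If $0<\alpha<\tau$, then $\kappa^*$ is uncountable, and $\mu_\alpha<\kappa^*\le\lambda(K)$ for $K=K_i$ and for $K=K_i^\ominus$. Hence $K\cap R_i^\alpha$ contains a nonzero vector orthogonal to any given finite set. It therefore contains an orthonormal sequence, and Lemma~\ref{l:block}(i) applies again.

If $\tau\le\alpha<\sigma$, then $\kappa$ is uncountable, and \eqref{eq:card} gives $\mu_\alpha<\kappa\le d(K_i^\ominus)$ for $i=1,2$. If $\Pro_{R_i^\alpha}(K_i^\ominus)$ spanned a finite-dimensional space, then $K_i^\ominus$ would lie in the closed span of at most $\mu_\alpha$ vectors, which is impossible. So Lemma~\ref{l:block}(ii) applies.

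\emph{Step 3: The rotation.} For fixed $i$, the spaces $E_i^\alpha$ are mutually orthogonal, and $Z_\alpha$ lies in the closed span of the $E_i^\gamma$ with $\gamma\le\alpha$. Let $S_i$ be the closed span of all the $E_i^\alpha$; it contains $Z$. If $\kappa=\dim\HH$, then $S_1=S_2=\HH$. Otherwise $\dim S_i\le\kappa<\dim\HH$, so $\dim S_1^\perp=\dim S_2^\perp=\dim\HH$. In both cases there is $U\in\OO$ that agrees with $V^\alpha$ on $E_2^\alpha$ for every $\alpha<\sigma$. It satisfies
\begin{equation}\label{eq:inter}
\Pro_{E_1^\alpha}U=V^\alpha\Pro_{E_2^\alpha}\qquad(\alpha<\sigma).
\end{equation}

\emph{Step 4: The pair $(K_1,UK_2)$ is exceptional.} Let $x=Uy$ with $x\in K_1$ and $y\in K_2$. Suppose that $\Pro_{E_1^\gamma}x=0$ for all $\gamma<\alpha$. By \eqref{eq:inter}, we then have $x\in R_1^\alpha$ and $y\in R_2^\alpha$, and \eqref{eq:P} gives $\Pro_{E_1^\alpha}x=0$. By transfinite induction, $x\perp S_1$ and $y\perp S_2$. Both vectors thus lie in $Z^\perp$. By \eqref{eq:Z} one of them is zero, and hence both are. So $K_1\cap UK_2=\{0\}$.

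Next, let $x=Uy$ with $x\in K_1^\ominus$ and $y\in K_2^\oplus$. By \eqref{eq:D} and \eqref{eq:inter}, $x\perp E_1^\alpha$ and $y\perp E_2^\alpha$ for all $\alpha<\tau$. Hence $x$ and $-y$ lie in $(Z^*)^\perp$, and \eqref{eq:Z} gives $x=y=0$. So $K_1^\ominus\cap UK_2^\oplus=\{0\}$.

Finally, \eqref{eq:N} and \eqref{eq:inter} for $\alpha=0$ show that $\Pro_{E_1^0}(K_1-UK_2)\ne E_1^0$. Therefore $K_1-UK_2\ne\HH$.
\end{proof}

Combining Theorem~\ref{t:class} with Corollary~\ref{c:exc}(i), we obtain the necessary and sufficient form of the separation theorem.

\begin{corollary}\label{c:main}
Suppose that $K_1$ and $K_2$ are not both linear. Then
\[
(\forall U\in\OO)\qquad K_1\cap UK_2=\{0\}\ \Longrightarrow\ K_1^\ominus\cap(UK_2)^\oplus\ne\{0\}
\]
if and only if at least one of the following holds:
\begin{enumerate}[label={\rm(\alph*)}]
\item One of $K_1$, $K_2$, $K_1^\ominus$, $K_2^\ominus$ is weakly locally compact.
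\item $d(K_2^\ominus)<\lambda(K_1)$ or $d(K_1^\ominus)<\lambda(K_2)$.
\item $d(K_2)<\lambda(K_1^\ominus)$ or $d(K_1)<\lambda(K_2^\ominus)$.
\end{enumerate}
If $\HH$ is separable, then {\rm(b)} and {\rm(c)} cannot occur.
\end{corollary}

We close the section with some examples. We write $\ell^2_+$ for the cone of nonnegative sequences in $\ell^2$, and $(e_n)$ for the standard basis.

\begin{example}
Let $\HH=\ell^2\times\ell^2\times\ell^2$, and let $u\in\ell^2$ have strictly positive entries. Set
\[
K_1:=\ell^2_+\times\ell^2\times\{0\},\qquad K_2:=\{u\}^\perp\times\{0\}\times\ell^2 .
\]
Then $K_1\cap K_2=\{0\}$, but $c_0(K_1,K_2)=1$ because $\innp{e_n,u}\to0$. We have $K_1^\ominus=(-\ell^2_+)\times\{0\}\times\ell^2$ and $K_2^\oplus=\mathbb Ru\times\ell^2\times\{0\}$. So none of the four cones is weakly locally compact.

If $(p_n)$ and $(q_n)$ are singular in $K_1^\ominus$ and $K_2^\oplus$, then the first component of $q_n$ tends to $0$ in norm, so $\innp{p_n,q_n}\to0$. Hence $\be(K_1^\ominus,K_2^\oplus)=\sqrt2$, while $\be(K_1,K_2)=0$ by Lemma~\ref{l:basic}(i). By Theorem~\ref{t:radius}, \eqref{eq:S} holds for $(K_1,UK_2)$ whenever $\norm{U-\Id}_{\mathrm e}<\sqrt2$, and the constant $\sqrt2$ is optimal.
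\end{example}

\begin{example}
Let $\HH=\ell^2$, $K_1:=\ell^2_+$ and $K_2:=-\ell^2_+$. Then $\be(K_1,K_2)=\sqrt2$ and $K_1^\ominus=K_2^\oplus=-\ell^2_+$, so $\rho(K_1,K_2)=\sqrt2$. For each $\varepsilon>0$, there is thus a rotation $U$ with $\norm{U-\Id}<\sqrt2+\varepsilon$ such that $\ell^2_+$ and $-U\ell^2_+$ meet only at $0$ and cannot be separated.
\end{example}

\begin{remark}
Two of our assumptions cannot be relaxed.
\begin{enumerate}
\item In Theorem~\ref{t:generic}(ii), perturbations of finite rank do not suffice. Let $M$ be a closed subspace of infinite dimension and codimension. Then $\rho(M,M)=0$, but $M-UM=M+(U-\Id)M$ is closed whenever $U-\Id$ has finite rank.
\item Theorem~\ref{t:radius} fails in every nonseparable space. Let $K$ be a copy of $\ell^2_+$ in a separable closed subspace $E$. Singular sequences in $K$ and in $E^\perp$ show that $\rho(K,K)=0$. Yet $K-UK$ is separable, and so it is never dense. This is case (c) of Corollary~\ref{c:main}.
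\end{enumerate}
\end{remark}

\section{Applications and conclusion}\label{s:app}

Gordan's theorem says that a subspace of $\mathbb R^n$ meeting $\mathbb R^n_+$ only at $0$ is orthogonal to a strictly positive vector. For a general cone, which need not admit a strictly positive functional, one asks instead for a nonzero vector of the dual cone. We can now say exactly when this form of the alternative holds, in Hilbert spaces of any dimension. The result is a conical counterpart of the theorem of Ernst and Th\'era \cite{ET}.

\begin{corollary}\label{c:gordan}
Let $K$ be a cone that is not a linear subspace. Then the following are equivalent:
\begin{enumerate}
\item $K$ or $K^\ominus$ is weakly locally compact.
\item $K^\ominus\cap L^\oplus\ne\{0\}$ for every cone $L$ with $K\cap L=\{0\}$.
\item $K^\oplus\cap M^\perp\ne\{0\}$ for every closed subspace $M$ with $K\cap M=\{0\}$.
\end{enumerate}
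\end{corollary}

\begin{proof}
Corollary~\ref{c:main} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. Suppose that (i) fails. Then $\HH$ is infinite-dimensional, and $\max\{d(K),d(K^\ominus)\}=\dim\HH$ because $K+K^\ominus=\HH$. Hence there is a closed subspace $M$ with $\dim M=d(K^\ominus)$ and $\dim M^\perp=d(K)$. Neither $M$ nor $M^\perp$ is weakly locally compact. Since $\lambda\le d$, the pair $(K,M)$ satisfies \eqref{eq:card}. By Theorem~\ref{t:class}, $(K,UM)$ is exceptional for some $U\in\OO$. The subspace $UM$ violates (iii).
\end{proof}

Our second application concerns \cite[Question~4.1]{BOW2}, which asks whether nonlinear cones can satisfy the assumptions of \cite[Theorem~4.2]{BOW2}. They cannot. Those assumptions include that $L:=K_1\cap K_2$ and $K_1^\ominus\cap K_2^\oplus$ are linear subspaces and that $c_0(K_1\cap L^\perp,K_2\cap L^\perp)<1$. By Fact~\ref{f:BOW}(i) and \eqref{eq:split}, $K_1-K_2$ is then closed. It is linear by Fact~\ref{f:polar}, so both cones are linear by Lemma~\ref{l:linear}.

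To sum up, Corollary~\ref{c:main} gives the weakest assumption for \eqref{eq:S} that does not depend on the relative position of the two cones. When the position is taken into account, the deciding quantity is $\rho$. Its positivity is equivalent to closedness of the difference on a dense open set of trace-class rotations (Theorem~\ref{t:generic}). In separable spaces, for cones that are not both linear, its value is the distance to the failure of separation (Theorem~\ref{t:radius}).

\end{document}
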